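# An Elementary Proof of the Synchronization Theorem for Sensor Networks with Monotone Nonlinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short, self-contained proof of the theorem of Barbarossa and Scutari on the existence and global asymptotic stability of the synchronized state of a nonlinearly coupled sensor network. The assumptions are theirs: a connected undirected graph, positive weights, and a continuously differentiable, odd, increasing coupling function. The proof rests on one summation identity and uses no fixed point theorem, generalized inverse, flow duality or invariance principle. It also shows that the two critical coupling strengths of the theorem coincide, and it improves the constant in the upper bound. The same argument covers vector observations with symmetric positive definite weight matrices.

## 1 Introduction

A sensor network can average its measurements without a fusion center if each node runs a dynamical system driven by its own datum and by the states of its neighbors. Barbarossa and Scutari [1] proposed to read the result from the *derivatives* of the states. With suitable weights, the common limit of these derivatives is the maximum likelihood (ML) estimate for a linear Gaussian model. The scheme is justified by [1, Theorem 1]: for a connected undirected network with smooth, odd, increasing coupling, a synchronized state exists when the gain exceeds a value $K_U$, does not exist below a value $K_L$, and is globally asymptotically stable whenever it exists. The theorem also bounds $K_L$ through the maximum degree and $K_U$ through the algebraic connectivity.

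The existence proof in [1] is of the type used for Kuramoto oscillators in [2]. It applies a fixed point theorem to the generalized inverse of a state-dependent Laplacian. This requires a continuity theorem for that inverse, an eigenvalue comparison, and an optimization over the radius of a ball. Stability is then proved on a reduced system.

Later works approach related networks through passivity [3] and network optimization [4]. In [4], steady states solve a dual pair of flow and potential problems, and convergence follows from storage functions and Barbalat's lemma. For saturating interactions, exact conditions for synchronization or clustering were obtained in [5, 6, 7]. We therefore claim no novelty for the existence of a sharp threshold.

Our ingredients are also known. The energy we use is the analogue of the one introduced for the Kuramoto model by van Hemmen and Wreszinski [8]. The threshold is given by the dual norm of the graph total variation, which plays the same role in the static consensus problem of [9]. The stability step follows the theory of convex gradient flows [10], where the speed of a trajectory is known to decrease to the infimum of the gradient norm (see [11, Sec. 2.1]). We prove directly what we need of these ideas, and invoke no result from these works.

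The contribution is the resulting proof, in which: i) existence reduces to the fact that a continuous function tending to infinity has a minimum; ii) the spectral bound reduces to a one-line inequality; iii) stability follows by integrating one differential inequality, which needs neither an equilibrium nor strict monotonicity; iv) the vector case reduces to a change of inner product.

Section 2 recalls the model and Section 3 states the results. Section 4 concludes, and the proofs are given in Appendices A and B.

## 2 Coupling model

### 2.1 Scalar observations

We consider $N\ge 2$ nodes evolving as

$$\dot\theta_i=\omega_i+\frac{K}{c_i}\sum_{j=1}^N a_{ij}\,f(\theta_j-\theta_i),\qquad i=1,\dots,N, \tag{1}$$

with gain $K>0$, weights $a_{ij}=a_{ji}$, and $a_{ii}=0$. As in [1], we assume:

**a1** The graph whose edges are the pairs with $a_{ij}\ne0$ is connected.

**a2** $f:\mathbb R\to\mathbb R$ is continuously differentiable, odd and increasing (not necessarily strictly), with $f'(0)=1$.

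**a3** $a_{ij}\ge0$ and $c_i>0$ for all $i,j$.

Let $f_{\max}=\lim_{s\to\infty}f(s)\in(0,\infty]$, with the convention $1/\infty=0$, and let $d_{\max}=\max_i\sum_j a_{ij}$. For $y\in\mathbb R^N$ we abbreviate $y_{ij}=y_i-y_j$, and $\mathbf 1$ denotes the vector of all ones. The algebraic connectivity, which is positive by **a1**, is

$$\lambda_2=\min\Big\{\sum_{i<j}a_{ij}y_{ij}^2:\ \mathbf 1^Ty=0,\ \|y\|_2=1\Big\}.$$

Finally, set

$$\omega^\star=\frac{\sum_i c_i\omega_i}{\sum_i c_i},\qquad p_i=c_i(\omega_i-\omega^\star).$$

The vector $p$, denoted $\mathbf D_{\mathbf c}\Delta\boldsymbol\omega$ in [1], satisfies $\mathbf 1^Tp=0$.

### 2.2 Vector observations

When $\theta_i,\omega_i\in\mathbb R^L$, the model is

$$\dot\theta_i=\omega_i+KQ_i^{-1}\sum_{j=1}^N a_{ij}\,f(\theta_j-\theta_i), \tag{2}$$

where $f$ acts entrywise and each $Q_i$ is real, symmetric and positive definite. This is the counterpart of $c_i>0$. It holds for the ML weights, and the Lyapunov function [1, (88)] requires it too. We now set

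$$\omega^\star=\Big(\sum_iQ_i\Big)^{-1}\sum_iQ_i\omega_i,\qquad p_i=Q_i(\omega_i-\omega^\star).$$

The $k$-th entries of $p_1,\dots,p_N$ form a vector $p^{(k)}\in\mathbb R^N$ with $\mathbf 1^Tp^{(k)}=0$.

### 2.3 Synchronization

Since $f$ is odd and the weights are symmetric, (1) gives $\sum_ic_i\dot\theta_i=\sum_ic_i\omega_i$, and similarly for (2). Hence $\omega^\star$ is the only value on which the derivatives can agree, exactly or in the limit.

**Definition 1** *A solution* synchronizes *if $\dot\theta_i(t)\to\omega^\star$ for every $i$. It is a* synchronized state *if $\dot\theta_i(t)=\omega^\star$ for every $i$ and $t$.*

Global asymptotic stability means, in [1], that every solution synchronizes. Existence is expressed by a limit in [1, Definition 1] and by exact equality in [1, Appendix A]. Our statements cover both readings.

## 3 Existence and global stability of the synchronized state

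Define

$$T(y)=\sum_{i<j}a_{ij}|y_{ij}|,\qquad \kappa(p)=\sup_{y\notin\operatorname{span}\{\mathbf 1\}}\frac{p^Ty}{T(y)}. \tag{3}$$

The denominator is positive by **a1**.

**Theorem 1** *Consider system (1) under **a1**–**a3**, and let $K_c=\kappa(p)/f_{\max}$. All solutions are defined for $t\ge0$, and:*

1. *If $K>K_c$, a synchronized state exists.*
2. *If $0<K<K_c$, no solution synchronizes.*
3. *For any $K>0$, if one solution synchronizes, then every solution does.*
4. *If $\theta^\star$ is a synchronized state and $\theta$ is any solution, then $\sum_ic_i(\theta_i-\theta_i^\star)^2$ is nonincreasing and $\theta(t)-\theta^\star(t)$ converges. If $f$ is strictly increasing, the limit is the same at all nodes.*

*Moreover,*

$$\frac{\|p\|_\infty}{f_{\max}d_{\max}}\ \le\ K_c\ \le\ \frac{\sqrt2\,\|p\|_2}{f_{\max}\lambda_2}\ \le\ \frac{\|p\|_2}{g\,\lambda_2}, \tag{4}$$

*where, with $f(s)/s$ read as $1$ at $s=0$,*

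$$g=\sup_{r>0}\ r\min_{s\in[0,2r]}\frac{f(s)}{s}\ \in\ (0,f_{\max}/2]. \tag{5}$$

**Proof.** The proof is in Appendix A. ∎

This contains [1, Theorem 1]. The critical values there, namely the largest admissible $K_L$ and the smallest admissible $K_U$, both equal $K_c$. The outer terms of (4) are the bounds [1, (17)].

The middle bound in (4) immediately gives [1, Corollary 1], with $\sqrt2$ in place of $2$ and without the hypothesis that $f$ be asymptotically convex or concave.

**Corollary 1** *Under **a1**–**a3**, $K_L=K_U=0$ if $f$ is unbounded, and $K_L=K_U\le\sqrt2\,\|p\|_2/(f_{\max}\lambda_2)$ if $f$ is bounded.*

The following remarks are not needed for the proof.

**Remark 1.** As in [9, Proposition 3], the threshold is determined by a cut:

$$\kappa(p)=\max_{\emptyset\ne S\subsetneq\{1,\dots,N\}}\ \frac{\sum_{i\in S}p_i}{\sum_{i\in S,\,j\notin S}a_{ij}}.$$

Indeed, these ratios are those of (3) at the indicator vectors $\mathbf 1_S$. For any other $y$, put $S_u=\{i:y_i>u\}$. Then $p^Ty=\int p^T\mathbf 1_{S_u}\,du$ and $T(y)=\int T(\mathbf 1_{S_u})\,du$, so $y$ cannot give a larger ratio.

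**Remark 2.** Suppose $K=K_c>0$. In the notation of Appendix A, let $z$ be an equilibrium for a gain $K'>K$. At gain $K$ we have $v(z)=(1-K/K')(\omega-\omega^\star\mathbf 1)$, which tends to zero as $K'\downarrow K$. By (10), every solution synchronizes. However, if $f$ is strictly increasing, no synchronized state exists: by (6), $v(z)=0$ would imply $\kappa(p)\le K\max_{i,j}|f(z_{ij})|<Kf_{\max}=\kappa(p)$. Thus the two readings of existence can differ, but only at $K_c$.

The result extends to vector observations as follows.

**Theorem 2** *Consider system (2) under **a1** and **a2**, with $a_{ij}\ge0$ and symmetric positive definite $Q_i$. All solutions are defined for $t\ge0$, and statements 1–4 of Theorem 1 hold with $K_c=\max_k\kappa(p^{(k)})/f_{\max}$, the sum in statement 4 being $\sum_i(\theta_i-\theta_i^\star)^TQ_i(\theta_i-\theta_i^\star)$. The bounds (4) hold with $\max_k\|p^{(k)}\|_\infty$ and $\max_k\|p^{(k)}\|_2$ in place of $\|p\|_\infty$ and $\|p\|_2$.*

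**Proof.** The proof is in Appendix B. ∎

**Remark 3.** The constant $\sqrt2$ cannot be lowered in general. For $N=2$, $a_{12}=1$ and $p=(1,-1)^T$, we have $\kappa(p)=1=\sqrt2\,\|p\|_2/\lambda_2$. In particular, the upper bound [1, (21)] of the vector corollary fails as printed, with constant $1$. It appears to have lost the factor $2$ of its scalar version, and with that factor it follows from Theorem 2.

## 4 Conclusion

We have reduced the synchronization theorem of [1], under its original assumptions, to a comparison between the forcing $p^Ty$ and the largest restoring effect $Kf_{\max}T(y)$ that the links can supply. If the forcing is larger in some direction, every solution drifts in that direction. If it is smaller in all nonconstant directions, the energy has a minimum and every solution synchronizes. The argument relies on symmetric weights and monotone coupling, and does not address directed graphs, delays or coupling noise.

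# Appendix

## A Proof of Theorem 1

We first derive the identity on which all the steps rest. Put $x=\theta-\omega^\star t\,\mathbf 1$. Then (1) becomes $\dot x=v(x)$, where

$$c_i\,v_i(x)=p_i-K\sum_ja_{ij}f(x_{ij}).$$

Synchronized states correspond to zeros of $v$, and a solution synchronizes if and only if $\dot x\to0$.

We use the inner product $\langle x,y\rangle=\sum_ic_ix_iy_i$ and its norm $\|\cdot\|$. Pairing the terms $(i,j)$ and $(j,i)$ gives, for all $x,y\in\mathbb R^N$,

$$\langle v(x),y\rangle=p^Ty-K\sum_{i<j}a_{ij}f(x_{ij})\,y_{ij}. \tag{6}$$

Thus $-v$ is the gradient, for this inner product, of the energy

$$E(x)=K\sum_{i<j}a_{ij}F(x_{ij})-p^Tx,\qquad F(s)=\int_0^sf(u)\,du.$$

The energy is convex because $f$ is increasing. Adding a multiple of $\mathbf 1$ to $x$ changes none of $E(x)$, $T(x)$ and $p^Tx$. We write $\kappa=\kappa(p)$.

### A.1 Threshold and existence

*Bounds.* If $\mathbf 1^Ty=0$, then, since $|y_{ij}|\le\sqrt2\,\|y\|_2$,

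$$\lambda_2\|y\|_2^2\le\sum_{i<j}a_{ij}y_{ij}^2\le\sqrt2\,\|y\|_2\,T(y). \tag{7}$$

By the Cauchy–Schwarz inequality, $\kappa\le\sqrt2\,\|p\|_2/\lambda_2$. Taking $y$ in (3) to be plus or minus the $i$-th unit vector gives $\kappa\ge|p_i|/d_{\max}$. Finally, $f(s)/s$ is continuous and positive, so

$$0<r\min_{s\in[0,2r]}\frac{f(s)}s\le\frac{f(2r)}2\le\frac{f_{\max}}2.$$

This proves (4) and (5).

*Statement 1.* If $K>K_c$, choose $r>0$ with $Kf(r)>\kappa$. Since $f$ is odd and increasing, $F(s)\ge f(r)(|s|-r)$ for all $s$. Together with $p^Tx\le\kappa T(x)$, this gives

$$E(x)\ge\big(Kf(r)-\kappa\big)\,T(x)-Krf(r)\sum_{i<j}a_{ij}.$$

By (7), $E(x)\to\infty$ as $\|x\|_2\to\infty$ in the hyperplane $\mathbf 1^Tx=0$. Hence $E$ has a minimizer $z$ there. By invariance along $\mathbf 1$, $z$ minimizes $E$ on $\mathbb R^N$, and so $v(z)=0$.

*Statement 2.* If $0<K<K_c$, choose $y$ with $p^Ty>Kf_{\max}T(y)$. By (6), every solution satisfies, at all times,

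$$\langle\dot x,y\rangle\ge p^Ty-Kf_{\max}T(y)>0.$$

Hence $\dot x$ cannot tend to zero.

### A.2 Global stability

Local solutions exist and are unique because $v$ is continuously differentiable. For two solutions $x(t)$ and $y(t)$, (6) and the monotonicity of $f$ give

$$\frac12\frac{d}{dt}\|x-y\|^2=-K\sum_{i<j}a_{ij}\big(f(x_{ij})-f(y_{ij})\big)(x_{ij}-y_{ij})\le0. \tag{8}$$

In particular, $\|x(t+h)-x(t)\|/h$ is nonincreasing in $t$. Letting $h\downarrow0$, so is the speed $\|\dot x(t)\|$. A solution with bounded speed cannot escape in finite time, so all solutions are defined for $t\ge0$.

*Statement 3.* Fix any point $z\in\mathbb R^N$, not necessarily an equilibrium. Let

$$W(x)=E(x)-E(z)+\langle v(z),x-z\rangle$$

be the height of $E$ above its tangent plane at $z$ (the Bregman distance). By convexity, $W\ge0$. Along any solution,

$$2\,\frac{d}{dt}W(x)=2\langle v(z),\dot x\rangle-2\|\dot x\|^2\le\|v(z)\|^2-\|\dot x\|^2. \tag{9}$$

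Since the speed is nonincreasing, integrating (9) yields

$$\|\dot x(t)\|^2\le\frac1t\int_0^t\|\dot x(s)\|^2\,ds\le\|v(z)\|^2+\frac{2W(x(0))}{t}. \tag{10}$$

Therefore $\lim_{t\to\infty}\|\dot x(t)\|\le\inf_z\|v(z)\|$. If one solution synchronizes, this infimum is zero, and every solution synchronizes.

*Statement 4.* Let $z$ be the zero of $v$ corresponding to $\theta^\star$, so that $\theta-\theta^\star=x-z$. By (8), $\|x(t)-z\|$ is nonincreasing, so $x(t)$ has a limit point $\bar z$ as $t\to\infty$. Statement 3 gives $v(\bar z)=0$. Then $\|x(t)-\bar z\|$ is nonincreasing too, and $x(t)\to\bar z$.

If $f$ is strictly increasing, (8) applied to the constant solutions $\bar z$ and $z$ gives $\bar z_{ij}=z_{ij}$ on every edge. By **a1**, $\bar z-z$ is a multiple of $\mathbf 1$. ∎

## B Proof of Theorem 2

Put $x_i=\theta_i-\omega^\star t$, write (2) as $\dot x=v(x)$, and use the inner product $\langle x,y\rangle=\sum_ix_i^TQ_iy_i$. Let $x^{(k)}\in\mathbb R^N$ collect the $k$-th entries of the $x_i$. Identity (6) becomes

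$$\langle v(x),y\rangle=\sum_{k=1}^L\Big[(p^{(k)})^Ty^{(k)}-K\sum_{i<j}a_{ij}f\big(x^{(k)}_{ij}\big)\,y^{(k)}_{ij}\Big].$$

Thus $-v$ is the gradient of the convex function $E(x)=\sum_kE_k(x^{(k)})$, where $E_k$ is the scalar energy built from $p^{(k)}$.

The bounds follow by applying Appendix A.1 to each $p^{(k)}$. If $K>K_c$, each $E_k$ has a minimizer, hence so does $E$, and $v$ vanishes there. If $0<K<K_c$, pick $k$ with $\kappa(p^{(k)})>Kf_{\max}$ and repeat the proof of statement 2 with $y$ supported on the $k$-th entries. Appendix A.2 applies unchanged, with an additional sum over $k$ in (8), and its last step shows that each $\bar z^{(k)}-z^{(k)}$ is a multiple of $\mathbf 1$ when $f$ is strictly increasing. ∎
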